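# On the Efficiency of Ordinal Regression Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** When odds ratios are constant, the proportional odds surrogate and the logistic all-threshold surrogate have the same population minimizer, so Fisher consistency cannot separate them. We ask how many more observations the second can need than the first, asymptotically. With a shared score and $k$ classes, the worst-case factor lies between $k/4$ and $2k/3+1$. An explicit reweighting of the thresholds reduces it to at most $3/2$, uniformly over $k$, the covariate distribution and the dimension. With one function per threshold, the factor for the excess absolute error is at most $4/\pi$, and this constant is sharp. No such bound holds for the probit link, even with three classes. We also show that Brant's test always has Pitman efficiency at least $2/3$ relative to the likelihood ratio test.

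## 1 Introduction

Ordinal regression deals with labels that are ranked but not measured, such as tumor grades or answers to a questionnaire. We observe $n$ independent copies of a pair $(X,Y)$, where $X\in\mathcal X$ and $Y\in\{1,\dots,k\}$ with $k\ge3$. A *decision function* $\mathbf g:\mathcal X\to\mathbb R^{k-1}$ is judged by its risk

$$\mathcal R(\mathbf g)=\mathbb E\,|Y-\mathrm{pred}(\mathbf g(X))|,\qquad \mathrm{pred}(\boldsymbol\alpha)=1+\#\{i:\alpha_i<0\}.$$

This risk is hard to minimize, and a convex surrogate is used in its place. Statisticians usually choose the *proportional odds* likelihood [12]. In machine learning a common choice is the logistic *all-threshold* surrogate [5, 16], which adds up the logistic losses of the $k-1$ questions "is $Y\le i$?". It reduces the problem to binary classification, and it stays finite when the coordinates of $\mathbf g$ cross.

Pedregosa, Bach and Gramfort [13] showed that these two surrogates have the same optimal decision function. They deduced that both are consistent under a single condition, namely that the ratios of the cumulative odds do not depend on $x$. Under that condition the two methods estimate the same object, but the all-threshold surrogate treats $k-1$ dependent answers as if they were independent. *How much data can this waste?*

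We answer with bounds that hold for every covariate distribution. The waste can be proportional to $k$, but only because the thresholds are weighted equally. With suitable weights, ignoring the dependence never costs more than a factor $3/2$.

Section 2 describes the models. Section 3 reduces the comparison to two inequalities for functions of one real variable and proves the upper bounds. Section 4 gives the examples that prove the lower bounds, and Section 5 concludes.

### 1.1 Related work

The analysis in [13] concerns population minimizers. So does the later work of Yamasaki and Tanaka [19], which studies approximation error and sets estimation error aside. Weighted sums of binary losses appear in Li and Lin [11] and Cao et al. [5], without a guarantee relative to the likelihood.

Fitting each threshold separately is known in econometrics as distribution regression [6, 8]. Brant [4] computed the joint covariance of these fits and built a test of proportionality from it. Begg and Gray [2] evaluated the efficiency of separate fits for unordered labels. The cost of merging ordered classes is studied in [1, 7, 10]. In our comparison no classes are merged, and both methods use the same decision functions.

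The all-threshold surrogate is a composite likelihood [18]. The only general bound on its inefficiency that we know of comes from the Kantorovich inequality, as in the theory of least squares [3]. That bound is $(1+c)^2/(4c)$, where $c$ is the condition number of the correlation matrix of the binary answers. It diverges when two thresholds approach each other, even for $k=3$. Our bounds do not depend on the thresholds. They resemble the distribution-free bounds of Hodges and Lehmann [9] and Zou and Yuan [20], except that the competitor here is the correctly specified maximum likelihood estimator.

**Notation.** Vectors are in boldface, and $\mathbf 1$ is the all-ones vector. We write $\sigma(t)=1/(1+e^{-t})$, $D=\sigma'$ and $s=1-2\sigma$. These functions satisfy

$$D'=sD,\qquad s'=-2D,\qquad s^2+4D=1,\qquad D''=D-6D^2. \tag{1}$$

## 2 Ordinal regression models

Let $\mathcal F_0\subseteq\mathcal F$ be finite-dimensional spaces of bounded measurable functions on $\mathcal X$, both containing the constants. Functions that agree almost surely are identified. The decision functions range over

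$$\mathcal G=\{\mathbf g\in\mathcal F^{k-1}:\ g_i-g_j\in\mathcal F_0\text{ for all }i,j\}.$$

If $\mathcal F_0$ consists of the constants, then $g_i=\theta_i-f$, and we have the *threshold-based* model. If $\mathcal F_0=\mathcal F$, each threshold has its own function, and we have the *partial-threshold* model. The cases in between are the models of Peterson and Harrell [14].

We assume throughout that the model is well specified:

$$P(Y\le i\mid X=x)=\sigma(g_i^*(x))\quad\text{for some }\mathbf g^*\in\mathcal G,$$

with gaps $g^*_{i+1}-g^*_i$ bounded below by a positive constant. The *odds ratios are constant* if these gaps do not depend on $x$. We then write $g_i^*=\theta_i-f$, with $\theta_0=-\infty$ and $\theta_k=+\infty$. In the threshold-based model this is automatic.

With $\alpha_0=-\infty$ and $\alpha_k=+\infty$, the proportional odds surrogate is

$$\psi_{\mathcal C}(y,\boldsymbol\alpha)=-\log\big(\sigma(\alpha_y)-\sigma(\alpha_{y-1})\big).$$

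It is convex on its domain [13, 15], and we set it to $+\infty$ elsewhere. For positive weights $\mathbf w$ and $\phi(t)=\log(1+e^{-t})$, the weighted all-threshold surrogate is

$$\psi_{\mathbf w}(y,\boldsymbol\alpha)=\sum_{i<y}w_i\,\phi(-\alpha_i)+\sum_{i\ge y}w_i\,\phi(\alpha_i).$$

This is the margin-based surrogate of [13] for the V-shaped loss that charges $w_i$ for being on the wrong side of threshold $i$. The usual method has $\mathbf w=\mathbf 1$. In the partial-threshold model the weights have no effect, and the method consists of $k-1$ separate logistic regressions.

All these surrogates have population minimizer $\mathbf g^*$. Table 1 summarizes how their empirical minimizers compare.

**Table 1.** Worst-case asymptotic cost of $\psi_{\mathbf w}$ relative to $\psi_{\mathcal C}$ under constant odds ratios. The last two rows are suprema over $k$ as well.

| Model | Weights | Quantity compared | Worst-case ratio |
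|---|---|---|---|
| Threshold-based | $\mathbf 1$ | any variance, or excess risk | between $k/4$ and $2k/3+1$ |
| Any $\mathcal G$ | $\mathbf w^*$, Eq. (6) | any variance | between $4/3$ and $3/2$ |
| Partial-threshold | any | variance at one threshold, or excess risk | exactly $4/\pi$ |

## 3 Efficiency of Surrogate Loss Functions

Let $\hat{\mathbf g}$ minimize the empirical surrogate risk over $\mathcal G$. We use a standard fact about M-estimators [17, Theorems 5.41 and 5.42]. Suppose that a convex loss has bounded derivatives up to order three near a point $\mathbf g^*$, where its expected gradient vanishes and its expected Hessian $H$ is nonsingular. Then the minimizer exists with probability tending to one, and

$$\sqrt n(\hat{\mathbf g}-\mathbf g^*)=-H^{-1}n^{-1/2}\sum_{j=1}^n\nabla\psi_j+o_P(1), \tag{2}$$

where $\nabla\psi_j$ is the gradient at $\mathbf g^*$ of the loss of observation $j$.

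This applies to all our surrogates. Since the true gaps are bounded below, $\hat{\mathbf g}$ has increasing coordinates with probability tending to one. It therefore does not matter whether the order is imposed as a constraint.

**Definition (Relative cost).** For a nonzero linear functional $L$ on $\mathcal G$, let $v_{\mathcal C}(L)$ and $v_{\mathbf w}(L)$ be the variances of the Gaussian limit of $\sqrt n\,L(\hat{\mathbf g}-\mathbf g^*)$ under $\psi_{\mathcal C}$ and $\psi_{\mathbf w}$. The *relative cost* is $v_{\mathbf w}(L)/v_{\mathcal C}(L)$.

This is the limiting ratio of the sample sizes at which the two methods are equally precise.

### 3.1 Variational form of the variances

For a strictly increasing $\boldsymbol\alpha\in\mathbb R^{k-1}$ and any $\mathbf u\in\mathbb R^{k-1}$, put

$$Q_{\boldsymbol\alpha}(\mathbf u)=\sum_{y=1}^k\frac{\big(D(\alpha_y)u_y-D(\alpha_{y-1})u_{y-1}\big)^2}{\sigma(\alpha_y)-\sigma(\alpha_{y-1})},\qquad u_0=u_k=0.$$

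Write $D_i=D(g_i^*(X))$, with $D_0=D_k=0$. For bounded functions of $X$, define

$$Q(\mathbf u)=\mathbb E\,Q_{\mathbf g^*(X)}(\mathbf u(X)),\qquad \langle a,b\rangle_i=\mathbb E[D_i\,ab],\qquad \langle\mathbf a,\mathbf b\rangle_{\mathbf w}=\sum_iw_i\langle a_i,b_i\rangle_i .$$

Let $\Pi_{\mathbf w}$ be the orthogonal projection onto $\mathcal G$ for the last inner product. The next lemma is the usual score-space description of asymptotic variances.

**Lemma 1.** *With $\mathbf u$ ranging over all nonzero bounded measurable functions $\mathcal X\to\mathbb R^{k-1}$,*

$$v_{\mathcal C}(L)=\sup_{\mathbf a\in\mathcal G\setminus\{0\}}\frac{L(\mathbf a)^2}{Q(\mathbf a)},\qquad v_{\mathbf w}(L)=\sup_{\mathbf u}\frac{L(\Pi_{\mathbf w}\mathbf u)^2}{Q(\mathbf u)}.$$

*Moreover, $\langle u_i,u_i\rangle_i\le Q(\mathbf u)$ for every $i$.*

*Proof.* Define

$$e_i=1\{Y\le i\}-\sigma(g_i^*(X)),\qquad S_{\mathbf u}=\frac{D_Yu_Y-D_{Y-1}u_{Y-1}}{\sigma(g^*_Y)-\sigma(g^*_{Y-1})}.$$

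Then $\mathbb ES_{\mathbf u}^2=Q(\mathbf u)$. Telescoping gives $\mathbb E[S_{\mathbf u}\mid X]=0$ and $\mathbb E[S_{\mathbf u}e_i\mid X]=D_iu_i$. Conversely, every bounded function $S$ of $(X,Y)$ with conditional mean zero equals $S_{\mathbf u}$ for $u_i=\mathbb E[Se_i\mid X]/D_i$. Since $\mathbb E[e_i^2\mid X]=D_i$, the conditional Cauchy–Schwarz inequality gives the last claim.

For $\mathbf a\in\mathcal G$, the variable $S_{\mathbf a}$ is the likelihood score in direction $\mathbf a$. So $Q$ restricted to $\mathcal G$ is the Fisher information, which gives the first formula.

The gradient of $\psi_{\mathbf w}$ in direction $\mathbf a$ is $-\sum_iw_ia_ie_i$, and its expected Hessian is $\langle\cdot,\cdot\rangle_{\mathbf w}$. Choose $\mathbf r\in\mathcal G$ with $L=\langle\mathbf r,\cdot\rangle_{\mathbf w}$, and put $\xi=\sum_iw_ir_ie_i$. By (2), $v_{\mathbf w}(L)=\mathbb E\xi^2$. Also,

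$$\mathbb E[\xi S_{\mathbf u}]=\langle\mathbf r,\mathbf u\rangle_{\mathbf w}=L(\Pi_{\mathbf w}\mathbf u). \tag{3}$$

The second formula follows from Cauchy–Schwarz, with equality when $S_{\mathbf u}=\xi$. □

The relative cost is thus at least one. It is at most $C$ for every $L$ whenever $Q(\Pi_{\mathbf w}\mathbf u)\le C\,Q(\mathbf u)$ for all $\mathbf u$.

### 3.2 Passing to a continuous scale

To remove the dependence on $k$, we compare with a continuously observed response. For a bounded Lipschitz function $a:\mathbb R\to\mathbb R$, let

$$\mathcal E(a)=\int\frac{((Da)')^2}{D}\,dt=\int\big(Da'^2+2D^2a^2\big)\,dt. \tag{4}$$

The second form follows from (1) and one integration by parts. The next lemma expresses the classical fact that grouping reduces Fisher information.

**Lemma 2.** *$Q_{\boldsymbol\alpha}(\mathbf u)=\min\{\mathcal E(a): a(\alpha_i)=u_i\text{ for all }i\}$.*

*Proof.* On each interval $I=(\alpha_{y-1},\alpha_y)$,

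$$\Big(\int_I(Da)'\Big)^2\le\int_ID\cdot\int_I\frac{((Da)')^2}{D}.$$

Dividing by $\int_ID$ and summing gives $Q_{\boldsymbol\alpha}(\mathbf u)\le\mathcal E(a)$. Equality holds when $Da$ is an affine function of $\sigma$ on each interval and vanishes at $\pm\infty$. On the left and right unbounded intervals, this $a$ is a multiple of $1/(1-\sigma)$ and of $1/\sigma$ respectively. It is therefore bounded and Lipschitz. □

### 3.3 Efficiency of partial-threshold models

To estimate $g_i^*$, the all-threshold surrogate uses only the bit $1\{Y\le i\}$, while the likelihood uses the whole label. We bound the gain by spreading a perturbation of $g_i^*$ over the other thresholds, with the profile

$$m(t)=\frac4\pi\arctan e^{-|t|}.$$

Note that $m(0)=1$ and $|m'(t)|=2/(\pi\cosh t)$ for $t\neq0$.

**Lemma 3.** *For every $z\in\mathbb R$, we have $\mathcal E(m(\cdot-z))\le\frac4\pi D(z)$.*

*Proof.* Substitute $2D^2=(D-D'')/3$ in (4) and integrate by parts twice. This gives

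$$\mathcal E(m(\cdot-z))=\int D(t+z)\,\nu(dt),\qquad \nu=m'^2+\tfrac13m^2-\tfrac13(m^2)'',$$

where the last derivative is taken in the sense of distributions.

The measure $\nu$ is symmetric, and we claim that it is nonnegative. Its atom at zero is $8/(3\pi)$. Away from zero, $m''=|m'|\tanh|t|\le|m'|$, so its density satisfies

$$\tfrac13(m'^2-2mm''+m^2)\ge\tfrac13(m-|m'|)^2\ge0 .$$

With $p=\sigma(z)$, convexity of $x\mapsto x^{-2}$ gives

$$\frac{D(t+z)}{D(z)}=\frac{e^t}{(1-p+pe^t)^2}\le(1-p)e^t+pe^{-t}. \tag{5}$$

By the symmetry and positivity of $\nu$,

$$\frac{\mathcal E(m(\cdot-z))}{D(z)}\le\int\cosh t\;\nu(dt)=\int m'^2\cosh t\,dt=\frac4{\pi^2}\int\frac{dt}{\cosh t}=\frac4\pi .$$

The first equality uses $\cosh''=\cosh$ and the fact that $m^2$ and its derivative are $O(e^{-2|t|})$. □

**Theorem 1.** *Consider the partial-threshold model with constant odds ratios. If $L(\mathbf g)$ depends on a single coordinate $g_i$, then*

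$$v_{\mathbf w}(L)\le\frac4\pi\,v_{\mathcal C}(L).$$

*No smaller constant is valid for all $k$.*

*Proof.* Choose $b\in\mathcal F$ with $L(\mathbf g)=\langle b,g_i\rangle_i$. In the proof of Lemma 1 we then have $\xi=be_i$, so $v_{\mathbf w}(L)=\langle b,b\rangle_i$.

Define $\mathbf a\in\mathcal G$ by $a_j=m(\theta_j-\theta_i)\,b$, so that $L(\mathbf a)=\langle b,b\rangle_i$. For each $x$, the function $t\mapsto b(x)\,m(t-g_i^*(x))$ takes the value $a_j(x)$ at $t=g_j^*(x)$. Lemmas 2 and 3 give $Q(\mathbf a)\le\frac4\pi\langle b,b\rangle_i$. Hence

$$v_{\mathcal C}(L)\ge\frac{L(\mathbf a)^2}{Q(\mathbf a)}\ge\frac\pi4\langle b,b\rangle_i .$$

Sharpness is proved in Section 4.2. □

### 3.4 Efficiency of threshold-based models

When the thresholds share a score, the weights matter. We will use

$$w_i^*=\tanh\Big(\tfrac{\sqrt3}4(\theta_i-\theta_{i-1})\Big)+\tanh\Big(\tfrac{\sqrt3}4(\theta_{i+1}-\theta_i)\Big). \tag{6}$$

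An isolated threshold receives weight close to $2$. The thresholds in an isolated tight cluster share a total weight close to $2$, however many they are.

**Theorem 2.** *Suppose that the odds ratios are constant. For every model $\mathcal G$ and every linear functional $L$,*

$$v_{\mathbf w^*}(L)\le\frac32\,v_{\mathcal C}(L),\qquad v_{\mathbf 1}(L)\le\Big(\frac{2k}3+1\Big)v_{\mathcal C}(L).$$

*The first constant cannot be lowered below $4/3$, whatever weights are used. The second cannot be lowered below $k/4$, even in the threshold-based model.*

The proof rests on the following inequality. We obtain it by Legendre's device of adding a total derivative and completing squares.

**Lemma 4.** *For bounded Lipschitz functions $a,b:\mathbb R\to\mathbb R$,*

$$3\,\mathcal E(a+b)-2\,\mathcal E(a)\ \ge\ 3\int\Big(a'\,(Db)'+\tfrac34\,a\,Db\Big)dt .$$

*Proof.* By (1) and (4), the left side minus the right side is $\int DA\,dt$, where

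$$A=a'^2+3a'b'+3b'^2-3s\,a'b+2D(a^2+6ab+3b^2)-\tfrac94ab .$$

Let $W=\frac34a^2+3ab+\frac34b^2$. The function $sDW$ vanishes at $\pm\infty$ and has derivative $D\,[sW'+(s^2-2D)W]$. We may therefore add the bracket to $A$ without changing the integral. Expanding and using $s^2+4D=1$ gives

$$A+sW'+(s^2-2D)W=\Big(a'+\tfrac32b'+\tfrac34sa\Big)^2+\tfrac34\Big(b'+sb+\tfrac12sa\Big)^2+\tfrac D2(a-3b)^2,$$

which is nonnegative. □

*Proof of Theorem 2.* We first discretize Lemma 4. Let $\omega=\sqrt3/2$, fix $x$, and put $\boldsymbol\alpha=\mathbf g^*(x)$. For $\mathbf a\in\mathbb R^{k-1}$, let $\tilde a$ be the bounded continuous function with $\tilde a(\alpha_i)=a_i$ that solves $\tilde a''=\omega^2\tilde a$ away from the $\alpha_i$. Define a matrix $T$ by

$$(T\mathbf a)_i=\tilde a'(\alpha_i-)-\tilde a'(\alpha_i+).$$

The differential equation is translation invariant, so $T$ depends only on the gaps. In particular, *$T$ does not depend on $x$.*

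When $\mathbf a=\mathbf 1$, the solution on a gap with length $\delta$ and midpoint $t_0$ is $\cosh(\omega(t-t_0))/\cosh(\omega\delta/2)$. On the unbounded intervals it decays exponentially at rate $\omega$. It follows that $T\mathbf 1=\omega\mathbf w^*$.

Given $\mathbf u\in\mathbb R^{k-1}$, let $\tilde u$ attain the minimum in Lemma 2. Apply Lemma 4 to $\tilde a$ and $\tilde u-\tilde a$. After integration by parts, only the jumps of $\tilde a'$ remain on the right side. Since $Q_{\boldsymbol\alpha}(\mathbf a)\le\mathcal E(\tilde a)$, we obtain

$$2Q_{\boldsymbol\alpha}(\mathbf a)\le3Q_{\boldsymbol\alpha}(\mathbf u)-3\sum_iD(\alpha_i)\,(T\mathbf a)_i\,(u_i-a_i). \tag{7}$$

Now let $\mathbf u$ be a bounded function of $x$, and put $\mathbf a=\Pi_{\mathbf w}\mathbf u$ and $\mathbf b=\mathbf u-\mathbf a$. The space $\mathcal G$ contains every vector with one coordinate in $\mathcal F_0$ and the others zero. Hence $\langle h,b_i\rangle_i=0$ for all $h\in\mathcal F_0$ and all $i$. Because $T$ is a constant matrix,

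$$(T\mathbf a)_i-\omega w_i^*a_i=\sum_jT_{ij}(a_j-a_i)\in\mathcal F_0 .$$

Taking expectations in (7) therefore gives

$$2Q(\mathbf a)\le3Q(\mathbf u)-3\omega\,\langle\mathbf a,\mathbf b\rangle_{\mathbf w^*}. \tag{8}$$

If $\mathbf w=\mathbf w^*$, the last term vanishes, and Lemma 1 gives the first bound.

If $\mathbf w=\mathbf 1$, then $\langle\mathbf a,\mathbf b\rangle_{\mathbf 1}=0$. Using $|w_i^*-1|\le1$, Pythagoras' theorem and the last claim of Lemma 1,

$$|\langle\mathbf a,\mathbf b\rangle_{\mathbf w^*}|=\Big|\sum_i(w_i^*-1)\langle a_i,b_i\rangle_i\Big|\le\tfrac12\big(\|\mathbf a\|_{\mathbf 1}^2+\|\mathbf b\|_{\mathbf 1}^2\big)=\tfrac12\|\mathbf u\|_{\mathbf 1}^2\le\tfrac{k-1}2\,Q(\mathbf u).$$

By (8), the relative cost is at most $\frac32+\frac{3\sqrt3}8(k-1)\le\frac{2k}3+1$. The lower bounds are proved in Sections 4.1 and 4.2. □

The weights (6) involve the unknown gaps, which a first fit with $\mathbf w=\mathbf 1$ estimates consistently. The empirical gradient and Hessian are linear in $\mathbf w$. Replacing $\mathbf w^*$ by a consistent estimate thus changes (2) by $o_P(1)$, and the bound $3/2$ also holds for this two-step method.

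### 3.5 Excess risk and tests of proportionality

Suppose that the odds ratios are constant. To pass from variances to the risk, we assume two regularity conditions near each $\theta_i$. The variable $f(X)$ has a continuous density $p$ there, and the conditional law of a basis of $\mathcal F$ given $f(X)=t$ is weakly continuous in $t$.

**Corollary 1.** *Under these conditions, $n(\mathcal R(\hat{\mathbf g})-\mathcal R(\mathbf g^*))$ converges in law for each surrogate. The means $\kappa_{\mathcal C}$ and $\kappa_{\mathbf w}$ of the limits satisfy*

$$\kappa_{\mathcal C}\le\kappa_{\mathbf w},\qquad\kappa_{\mathbf w^*}\le\tfrac32\,\kappa_{\mathcal C},\qquad\kappa_{\mathbf 1}\le\big(\tfrac{2k}3+1\big)\kappa_{\mathcal C}.$$

*In the partial-threshold model, $\kappa_{\mathbf w}\le\frac4\pi\kappa_{\mathcal C}$, and this constant is sharp. In the threshold-based model, $\kappa_{\mathbf 1}/\kappa_{\mathcal C}$ can exceed $k/4$.*

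*Proof.* See the appendix. □

Brant's test [4] is the Wald test of constant odds ratios based on the separate logistic regressions. Its natural competitor is the likelihood ratio test of the threshold-based model inside the partial-threshold model [14].

**Corollary 2.** *Against every local alternative $\mathbf g^*+\mathbf h/\sqrt n$ in the partial-threshold model, Brant's test has Pitman efficiency at least $2/3$ relative to the likelihood ratio test. The infimum of this efficiency over all $k$, designs and alternatives is at most $3/4$.*

*Proof.* Write the null hypothesis as $\Lambda\mathbf g=0$, with $\Lambda$ linear and surjective. Let $\Sigma_{\mathbf w}$ and $\Sigma_{\mathcal C}$ be the two limiting covariances of $\sqrt n\,\Lambda\hat{\mathbf g}$. By (3) and Le Cam's third lemma, both limits have mean $\mu=\Lambda\mathbf h$ under the alternative.

The two test statistics are then asymptotically noncentral chi-squared with the same degrees of freedom [17, Chapters 6 and 16]. Their noncentralities are $\mu^\top\Sigma_{\mathbf w}^{-1}\mu$ and $\mu^\top\Sigma_{\mathcal C}^{-1}\mu$, and the Pitman efficiency is their ratio. The weights have no effect in this model, so Theorem 2 gives $\Sigma_{\mathbf w}\preceq\frac32\Sigma_{\mathcal C}$. This proves the first claim.

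The smallest efficiency over $\mu$ equals the smallest value of $v_{\mathcal C}(L)/v_{\mathbf w}(L)$ over functionals $L$ that vanish under the null hypothesis. Section 4.2 gives such functionals with values tending to $3/4$. □

### 3.6 Non-constant odds ratios

Theorem 1 extends to every well-specified partial-threshold model. The constant then depends on how much the gaps vary with $x$, but still not on $k$.

**Theorem 3.** *In the partial-threshold model, suppose that $\delta_j\le g^*_{j+1}(x)-g^*_j(x)\le\Gamma\delta_j$ for all $x$ and $j$, where $\delta_j>0$. If $L$ depends on a single coordinate, then*

$$v_{\mathbf w}(L)\le\frac4\pi\min\{\Gamma^2,\,2\Gamma+1\}\;v_{\mathcal C}(L).$$

*For $\Gamma\ge e$, the relative cost can be at least $\Gamma/(32\log\Gamma)$, already with $k=3$.*

*Proof.* The upper bound is proved in the appendix and the lower bound in Section 4.3. □

## 4 Examples

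All our examples are computed analytically and share one design. Let $X=(Z,U)$, where $U$ is a uniform random sign independent of $Z$. Take $\mathcal F=\mathrm{span}(1,Z,U)$, and let $\mathbf g^*$ depend on $Z$ only.

We estimate the coefficient $c_i$ of $U$ in $g_i$. Multiples of $U$ are orthogonal to functions of $Z$ for both $Q$ and $\langle\cdot,\cdot\rangle_{\mathbf w}$, so the other coefficients can be ignored. The Fisher information for $\mathbf c$ is the quadratic form $\mathbb E\,Q_{\mathbf g^*(X)}(\mathbf c)$.

### 4.1 Uniform weights can cost a factor $k/4$

The claim is trivial for $k=3$, so let $k\ge4$. Take the threshold-based model with $Z=0$, and let $L$ be the common coefficient of $U$. Lemma 1 and its proof give

$$v_{\mathbf 1}(L)=\frac{\mathrm{Var}(Y)}{(\sum_iD_i)^2},\qquad v_{\mathcal C}(L)\le\frac1{D_1}.$$

Choose $\varepsilon<1/2$ with $(k-2)\varepsilon(1-\varepsilon)=1/4$. Give the classes $1$, $2$ and $k$ the probabilities $\frac12$, $\frac12-\varepsilon$ and $\varepsilon$. Then $D_1=1/4$ and $\sum_iD_i=1/2$, while

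$$\mathrm{Var}(Y)=\tfrac14+(k-2)^2\varepsilon(1-\varepsilon)+(k-2)\varepsilon>\tfrac k4 .$$

Now move a sufficiently small mass from class $2$ to each empty class, so that the thresholds are distinct. By continuity $v_{\mathbf 1}(L)>k$, whereas $v_{\mathcal C}(L)\le4$.

### 4.2 The constants $4/\pi$ and $4/3$

Take the partial-threshold model with $f=Z=\pm M$, each with probability $1/2$. Let

$$\theta_j=\log\tau_j,\qquad\tau_j=\tan(j\Delta),\qquad\Delta=\frac{\pi}{2k}.$$

Put $N=2e^M$, and let $M\to\infty$ with $k$ fixed.

The separate estimates of $c_i$ and $c_j$ have limiting covariance $\mathbb E[e_ie_j]/(\mathbb ED_i\,\mathbb ED_j)$. For $i\le j$, we have $N\,\mathbb E[e_ie_j]\to\tau_i+1/\tau_j$ and $N\,\mathbb ED_i\to\tau_i+1/\tau_i$. This covariance, divided by $N$, therefore tends to

$$\sin(i\Delta)\cos(j\Delta)\cos((j-i)\Delta). \tag{9}$$

For the likelihood, set $\tau_0=0$. The contribution of $Z=M$ to $N\,\mathbb EQ_{\mathbf g^*(X)}(\mathbf c)$ tends to

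$$\sum_{y=1}^{k-1}\frac{(\tau_yc_y-\tau_{y-1}c_{y-1})^2}{\tau_y-\tau_{y-1}}=\sum_{y=2}^{k-1}\frac{\tau_y\tau_{y-1}(c_y-c_{y-1})^2}{\tau_y-\tau_{y-1}}+\tau_{k-1}c_{k-1}^2 .$$

Symmetrically, the contribution of $Z=-M$ tends to

$$\sum_{y=2}^{k-1}\frac{(c_y-c_{y-1})^2}{\tau_y-\tau_{y-1}}+\frac{c_1^2}{\tau_1}.$$

By the subtraction formula for the tangent, the total is $\cot\Delta\sum_{y=1}^k(c_y-c_{y-1})^2$, where $c_0=c_k=0$. Inverting this form shows that the likelihood covariance, divided by $N$, tends to

$$\frac{i(k-j)}k\tan\Delta\qquad(i\le j). \tag{10}$$

For even $k$ and $i=j=k/2$, the ratio of (9) to (10) is

$$\frac2k\cot\frac\pi{2k}.$$

This is about $1.207$ for $k=4$ and $1.263$ for $k=10$. It tends to $4/\pi\approx1.273$, so Theorem 1 is sharp.

Next, (9) and (10) both have the form $\frac12[\gamma(i)+\gamma(j)-\gamma(|i-j|)]$, with $\gamma(j)=\frac12\sin(\pi j/k)$ and $\gamma(j)=\frac{j(k-j)}k\tan\Delta$ respectively. Take $L=\sum_j\sin(2\pi j/k)\,c_j$. Its coefficients sum to zero, so it vanishes on threshold-based functions. Since $\gamma(j)=\gamma(k-j)$, the matrix $(\gamma(|i-j|))_{0\le i,j<k}$ is circulant. The rescaled variance of $L$ is therefore

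$$-\frac k4\sum_{j=0}^{k-1}\gamma(j)\cos\frac{2\pi j}k .$$

As $k\to\infty$, the ratio of the two variances tends to

$$\frac{\frac12\int_0^1\sin(\pi t)\cos(2\pi t)\,dt}{\frac\pi2\int_0^1t(1-t)\cos(2\pi t)\,dt}=\frac{-1/(3\pi)}{-1/(4\pi)}=\frac43 .$$

### 4.3 Varying gaps and the probit link

Take the partial-threshold model with $k=3$, and let $Z$ have two values $z_1,z_2$. We allow a general link $F$ in both methods, so that $\phi=-\log F$. The information in one binary answer is $J=F'^2/(F(1-F))$.

Set $\mathbf g^*(z_1)=(0,\delta)$ and $\mathbf g^*(z_2)=(t_1,t_2)$. Choose the law of $Z$ so that $P(Z=z_1)J(0)=P(Z=z_2)J(t_1)$, and call this number $q$. The separate estimate of $c_1$ has asymptotic variance $1/(2q)$.

To bound the Fisher information from below, keep only the term of class $2$ at $z_1$, and only the information in $1\{Y\le2\}$ at $z_2$. The relative cost for $c_1$ is then at least

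$$\frac12\min_{c\in\mathbb R}\left\{\frac{(F'(\delta)c-F'(0))^2}{J(0)\,(F(\delta)-F(0))}+\frac{J(t_2)}{J(t_1)}\,c^2\right\}. \tag{11}$$

For the logistic link, take $\delta=(\log\Gamma)/\Gamma$ and $(t_1,t_2)=(-\log\Gamma,0)$. If $c\le1/2$, the first term is at least $1/(4\delta)$. Otherwise the second is at least $\Gamma/16$. This proves the lower bound in Theorem 3.

For the probit link, take $\delta=M^{-1/2}$ and $(t_1,t_2)=(-M,-M+\delta)$, so that the gap does not depend on $x$. As $M\to\infty$, the first term in (11) diverges uniformly over $c\le1/2$. By Mills' ratio $J(t_2)/J(t_1)\sim e^{\sqrt M}$, so the second diverges uniformly over $c>1/2$. Thus Theorem 1 has no analogue for the probit link, with any finite constant.

## 5 Conclusion

We compared two surrogates that consistency alone cannot distinguish. With a shared score, the usual all-threshold surrogate can need order $k$ times as much data as proportional odds, and never more than that order. The weights (6) reduce the factor to at most $3/2$ while keeping the reduction to binary classification. When each threshold has its own function and the odds ratios are constant, the worst-case factor for the excess risk is exactly $4/\pi$.

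These results are asymptotic in $n$ and assume a well-specified model. We have not determined the best constants in Theorem 2. The first lies in $[4/3,3/2]$, and it may be smaller if only threshold-based models are considered.

## Appendix

*Proof of Corollary 1.* When $\mathbf g$ has increasing coordinates, its absolute error is the sum of the $k-1$ binary errors. Hence

$$\mathcal R(\mathbf g)-\mathcal R(\mathbf g^*)=\sum_i\mathbb E\Big[\,|2\sigma(g_i^*)-1|\cdot\big|1\{g_i<0\}-1\{g_i^*<0\}\big|\,\Big].$$

Let $\mathbf g=\mathbf g^*+\varepsilon\mathbf h^\varepsilon$, where $\mathbf h^\varepsilon\to\mathbf h$ in $\mathcal G$ as $\varepsilon\downarrow0$. In the $i$th term, condition on $f(X)=\theta_i-\varepsilon r$. Only a bounded range of $r$ contributes, and $|2\sigma(\varepsilon r)-1|/\varepsilon\to|r|/2$. By weak continuity, the conditional probability that $r$ and $r+h_i^\varepsilon(X)$ lie on different sides of zero converges for all but countably many $r$. Dominated convergence shows that $\varepsilon^{-2}$ times the $i$th term tends to

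$$B_i(h_i)=\frac{p(\theta_i)}4\,\mathbb E\big[h_i(X)^2\mid f(X)=\theta_i\big].$$

By the extended continuous mapping theorem, $n$ times the excess risk converges in law to $\sum_iB_i(G_i)$, where $\mathbf G$ is the Gaussian limit in (2). Each $B_i$ is a sum of squares of linear functionals of the $i$th coordinate. So the mean of the limit is a sum of variances $v(L)$, over a list of single-coordinate functionals that is the same for every surrogate. The inequalities now follow from Lemma 1 and Theorems 1 and 2.

For the lower bounds, start from the example of Section 4.2 with $i=k/2$, or from that of Section 4.1 with $i=1$. In the latter, first replace $Z=0$ by $f=Z=\pm\delta$, with $\delta$ small enough that the ratio stays above $k/4$. In both cases $Z$ now has two values, and neither is a threshold.

With probability $\rho$, redraw $Z$ uniformly on a short interval around $\theta_i$ that avoids the other thresholds, and multiply $U$ by $\lambda$. The regularity conditions then hold, and $B_j=0$ for $j\ne i$. Moreover, $B_i(\beta_0+\beta_1Z+cU)$ is proportional to $(\beta_0+\beta_1\theta_i)^2+\lambda^2c^2$.

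As $\rho\to0$ with $\lambda$ fixed, both limiting covariance matrices converge to those of the original example. Letting $\lambda\to\infty$ afterwards, $\kappa_{\mathbf w}/\kappa_{\mathcal C}$ tends to the relative cost for $c_i$ in that example. □

*Proof of the upper bound in Theorem 3.* Let $L(\mathbf g)=\langle b,g_i\rangle_i$. Define numbers $t_j$ by $t_i=0$ and $t_{j+1}-t_j=\Gamma\delta_j$, and set $a_j=m(t_j)\,b$.

Fix $x$ and put $z=g_i^*(x)$. Let $\chi$ be the piecewise linear function with $\chi(g_j^*(x)-z)=t_j$ for all $j$, extended with slope one. Then $\chi(0)=0$ and $1\le\chi'\le\Gamma$, so $|\chi(t)|\ge|t|$. By Lemma 2, $Q_{\mathbf g^*(x)}(\mathbf a(x))\le b(x)^2(I_1+I_2)$, where

$$I_1=\int D(t+z)\,\chi'(t)^2\,m'(\chi(t))^2\,dt,\qquad I_2=\int2D(t+z)^2\,m(\chi(t))^2\,dt .$$

Both $m$ and $|m'|$ are even and decrease with $|t|$. Lemma 3 therefore gives $I_1+I_2\le\frac4\pi\Gamma^2D(z)$ and $I_2\le\frac4\pi D(z)$.

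By (5), we also have $D(t+z)\le2D(z)\cosh\chi(t)$. Substituting $r=\chi(t)$ yields

$$I_1\le2\Gamma D(z)\int m'(r)^2\cosh r\,dr=\frac8\pi\,\Gamma D(z).$$

Hence $Q(\mathbf a)\le\frac4\pi\min\{\Gamma^2,2\Gamma+1\}\,\langle b,b\rangle_i$. Since $L(\mathbf a)=v_{\mathbf w}(L)=\langle b,b\rangle_i$, the bound follows from Lemma 1. □
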